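\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ck}{$\checkmark$}
\allowdisplaybreaks

\title{Acceleration by dry friction: a differentiable, parameter-free,
restart-free method for nonconvex and convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ushiyama and Sato gave two restart-free momentum methods that find an
$\varepsilon$-stationary point of a function with Lipschitz gradient and Hessian
in $O(\varepsilon^{-7/4})$ evaluations. One is differentiable in the initial
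point, and the other is parameter-free. They asked for a method that is optimal
for strongly convex, convex and nonconvex functions at once. We give one
deterministic method with all these properties. It adapts to any H\"older
exponent of the Hessian. Without being told that the objective is convex, it
needs $O(\varepsilon^{-1})$ evaluations on convex functions and
$O(\mu^{-1/2}\log\varepsilon^{-1})$ on $\mu$-strongly convex ones. If the
initial step size is of order $1/L$, where $L$ is the Lipschitz constant of the
gradient, the bounds for the three classes match the lower bounds in all problem
constants. For unknown $L$, the same leading terms are obtained by a restart-free
variant with backtracking and by a differentiable variant with scheduled reruns.
The method discretizes the motion of a particle under dry friction, and its
analysis follows that of the continuous model.
\end{abstract}

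\section{Introduction}
We study the unconstrained problem
\[
  \min_{x\in\RR^d} f(x),
\]
where $f^\star=\inf f$ is finite and $\nabla f$ is $L$-Lipschitz. Starting from
$x_0$, and using values of $f$ and $\nabla f$, we seek an
$\varepsilon$-stationary point: a point with $\norm{\nabla f(x)}\le\varepsilon$.
Let $\Delta=f(x_0)-f^\star$. For small $\varepsilon$, the optimal dimension-free
number of evaluations for deterministic methods is of order
\begin{equation}\label{eq:three}
  \sqrt{L/\mu}\,\log(1/\varepsilon),\qquad
  \sqrt{L\Delta}\,\varepsilon^{-1},\qquad
  \Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}
\end{equation}
when $f$ is, respectively, $\mu$-strongly convex, convex, or nonconvex with an
$M$-Lipschitz Hessian \cite{N18,CDHS21,KF21,LL22,Z26}.

Ushiyama and Sato \cite{US26} reached the exponent $7/4$ without restarts by
discretizing a heavy-ball equation with damping proportional to
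$\alpha t^{-1/7}$. Their main results \cite[Theorems~7 and~8]{US26} leave three
gaps. First, their differentiable algorithm needs $L$ and $M$, while their
parameter-free algorithm is not differentiable. Second, the gradient bound of the
differentiable algorithm after $T$ iterations is
\begin{equation}\label{eq:US}
  O\Bigl(\frac{M\Delta}{\alpha^3L}+\frac{\alpha^4L^2}{M}\Bigr)T^{-4/7}+O(T^{-6/7}).
\end{equation}
This agrees with \eqref{eq:three} only if $\alpha$ is tuned to
$(M^2\Delta/L^3)^{1/7}$, and the parameter-free bound needs similar tuning.
Third, the damping schedule is specific to the nonconvex class. Section~5 of
\cite{US26} poses the problem of covering all three classes by one optimal method.

We address these points by replacing viscous damping with \emph{dry friction},
a force whose magnitude $\eta$ does not depend on the speed:
\begin{equation}\label{eq:ode}
  \ddot x(t)+\eta(t)\frac{\dot x(t)}{\norm{\dot x(t)}}+\nabla f(x(t))=0,
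  \qquad x(0)=x_0,\quad \dot x(0)=0.
\end{equation}
A viscous coefficient has to match a time scale of $f$, such as $\mu^{-1/2}$ or
$(M\varepsilon)^{-1/4}$. The level $\eta$ only has to match the gradient norm that
we want to reach next, and this is so for every class in \eqref{eq:three}. It can
therefore be adjusted smoothly from the gradients already observed.

\subsection{Main contributions}
Our method, Algorithm~\ref{alg}, takes an arbitrary initial step size $\bar h>0$
and an arbitrarily small $\zeta>0$. Throughout, we put
\[
  R=\Delta+\zeta,\qquad \bar L=\max\{64L,\,1/\bar h\}.
\]
\begin{itemize}
\item The method is deterministic, restart-free, parameter-free and
differentiable in $x_0$ (Proposition~\ref{prop:diff}). It makes three oracle calls
per iteration and needs no line search.
\item If the Hessian is $M$-Lipschitz, the least gradient norm after $T$
iterations is at most
\begin{equation}\label{eq:rate}
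  C\,(\bar L^2MR^4)^{1/7}\,T^{-4/7}+C\,(\bar LR)^{1/2}\,T^{-7/8}
\end{equation}
for every $T\ge1$. This is the order of \eqref{eq:US} at the best $\alpha$, and it
uses no knowledge of $M$ or $\Delta$. Theorem~\ref{thm:nc} covers all H\"older
exponents of the Hessian.
\item The same iteration attains the convex and strongly convex complexities in
\eqref{eq:three}. For convex $f$ it also adapts to an unknown {\L}ojasiewicz
exponent, with guarantees for the function value at the last iterate
(Theorem~\ref{thm:cvx}).
\end{itemize}
The factor $C$ depends only on an upper bound for $L\bar h$, so it is absolute if
$\bar h=O(1/L)$. When nothing is known about $L$, we can make $C$ absolute in two
ways. Backtracking keeps the method restart-free, and reruns at prescribed times
keep it differentiable (Corollary~\ref{cor:rerun}). We do not obtain an absolute
constant, differentiability and freedom from restarts together for unknown $L$.

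\subsection{Related work}
\paragraph{Nonconvex acceleration.}
Carmon et al.\ \cite{CDHS17} and Jin et al.\ \cite{JNJ18} obtained the exponent
$7/4$ up to logarithms by combining momentum with tests for negative curvature.
Li and Lin \cite{LL22} removed the logarithm using restarts. Marumo and Takeda
made restarted methods parameter-free \cite{MT24} and adaptive to H\"older
Hessians \cite{MT25}; the exponent in Theorem~\ref{thm:nc} is theirs. Hermant et
al.\ \cite{H26} avoid restarts by randomizing the momentum, for a prescribed
horizon. He and Jiang \cite{HJ26} use gradient descent with step sizes computed
from $L$, $M$ and $\varepsilon$. The matching lower bound is due to Zhou
\cite{Z26}. A Lipschitz third derivative, which we do not assume, permits
$\tilde O(\varepsilon^{-5/3})$ evaluations \cite{CDHS17,XJC26}.

\paragraph{Methods for several function classes.}
Lan, Ouyang and Zhang \cite{LOZ23} gave parameter-free methods for convex,
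strongly convex and weakly convex problems. These solve a sequence of regularized
subproblems, and the nonconvex bound is of order $\varepsilon^{-2}$. Within convex
optimization, Kuruzov et al.\ \cite{K26} adapt to unknown smoothness and growth
without restarts. To our knowledge, no earlier restart-free method covers all of
\eqref{eq:three}, and no earlier method with exponent $7/4$ was shown to be both
differentiable and parameter-free. See Table~\ref{tab}.

\begin{table}[t]
\centering\small
\caption{Properties established for first-order methods. ``Convex'' refers to
accelerated rates for both convex and strongly convex functions.}\label{tab}
\smallskip
\begin{tabular}{lcccccc}
\toprule
Method & $\varepsilon^{-7/4}$ & Convex & Restart-free & Differentiable
 & Parameter-free & Deterministic\\
\midrule
\cite{LL22} & \ck & & & & & \ck\\
\cite{MT24,MT25} & \ck & & & & \ck & \ck\\
\cite{H26} & \ck & & \ck & \ck & & \\
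\cite{LOZ23} & & \ck & & & \ck & \ck\\
\cite{K26} & & \ck & \ck & & \ck & \ck\\
\cite[Alg.~1]{US26} & \ck & & \ck & \ck & & \ck\\
\cite[Alg.~2]{US26} & \ck & & \ck & & \ck & \ck\\
\midrule
Algorithm~\ref{alg} & \ck & \ck & \ck & \ck & \ck & \ck\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dry friction.}
Adly and Attouch \cite{AA20,AA22} developed inertial algorithms with dry friction;
see \cite{A26,NEYL26} for recent work. It is known from this literature that
trajectories have finite length and, under suitable conditions, stop at an
approximate critical point. Our contribution is to show that dry friction alone
gives the accelerated complexities \eqref{eq:three}.

\paragraph{Analysis strategy.}
As in \cite{LL22,MT24,OMT26,US26}, we compare the gradient at an averaged point
with an averaged gradient. Our extra damping term is a form of the smooth velocity
control of \cite{US26}, and the curvature measurement along the momentum recalls
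\cite{JNJ18}. In the convex analysis, increasing the friction and comparing with a
late point of the trajectory are inspired by OGM-G and its continuous model
\cite{KF21,SRR22}. The recursion that results is closed by De~Giorgi's classical
iteration. Counting the time between halvings of a gradient bound is familiar from
restart schemes such as that of \cite{LOZ23}.

\subsection{Notation, assumptions and organization}
\paragraph{Notation.}
Norms are Euclidean or operator norms, and $s_+=\max\{s,0\}$. We fix a $C^\infty$
function $S\colon\RR\to[0,1]$ with $S=0$ on $(-\infty,0]$ and $S=1$ on
$[1,\infty)$.

\paragraph{Assumptions.}
The function $f$ is always bounded below with $L$-Lipschitz gradient. The
discrete-time theorems add one of the following conditions. The algorithm is not
told which one holds.
\begin{itemize}
\item[(H)] $f\in C^2$, and
$\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}^\nu$ for all $x,y$, where $M>0$
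and $\nu\in[0,1]$.
\item[(C)] $f$ is convex, and
$\min\{f(x)-f^\star,R\}\le\gamma\norm{\nabla f(x)}^q$ for all $x$, where
$\gamma>0$ and $q\in[0,2]$.
\end{itemize}
Every convex $f$ satisfies (C) with $(q,\gamma)=(0,R)$, where $0^0=1$. A
$\mu$-strongly convex $f$ satisfies it with $(q,\gamma)=(2,1/(2\mu))$. It holds
with $(q,\gamma)=(1,D)$ if $f$ is convex and every point of
$\{f\le f^\star+R\}$ is within distance $D$ of a minimizer. Inside this set, this
is the gradient inequality. For $x$ outside it, let $x^\star$ be the nearest
minimizer and take $x'\in[x^\star,x]$ with $f(x')=f^\star+R$. Convexity on the
segment gives $\norm{\nabla f(x)}\ge R/\norm{x'-x^\star}\ge R/D$.

\paragraph{Organization.}
Section~\ref{sec:cont} treats the model \eqref{eq:ode}, and
Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:disc} states and
proves the main theorems, and Section~\ref{sec:discussion} discusses their scope.
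Two key lemmas are proved in Sections~\ref{sec:avg} and~\ref{sec:brake}.

\section{Continuous-time convergence analysis}\label{sec:cont}
A solution of \eqref{eq:ode} is a $C^1$ curve with locally absolutely continuous
velocity such that $F=-\ddot x-\nabla f(x)$ satisfies $\norm F\le\eta$ and
$\ip{F}{\dot x}=\eta\norm{\dot x}$ almost everywhere. The following theorem shows
the two mechanisms that the algorithm uses.

\begin{theorem}\label{thm:cont}
Let $x$ be a solution of \eqref{eq:ode}.
\begin{enumerate}
\item[(i)] Let $\eta>0$ be constant and let $\nabla^2f$ be $M$-Lipschitz. Put
$\tau=(M\eta)^{-1/4}$ and
$\bar x(t)=\tau^{-2}\int_0^\tau\!\int_0^\tau x(t-s-s')\,ds\,ds'$ for $t\ge2\tau$.
Then $\norm{\nabla f(\bar x(t))}\le\frac52\eta$ for some
$t\le2\tau+2\Delta M^{1/4}\eta^{-7/4}$.
\item[(ii)] Let $f$ be convex and $\eta(t)=\eta_0(1+t/T)$ on $[0,T]$, where
$\eta_0,T>0$ and $T\ge10240\sqrt\Delta/\eta_0$. Then $\dot x=0$ on $[T/2,T]$, and
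$\norm{\nabla f(x(T))}\le2\eta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The trajectory in (i) does not depend on $M$; only the averaging window does. In
(ii) the friction has to increase, since a particle keeps its speed on a slope
that exactly balances a constant friction.
\end{remark}

\begin{proof}
The energy $E=f(x)+\frac12\norm{\dot x}^2$ satisfies
$\dot E=-\eta\norm{\dot x}$.

\paragraph{Step 1: Averaging.}
In (i), the trajectory has length at most $\Delta/\eta$. Let $r=(\eta/M)^{1/2}$.
On one of the first $\lfloor\Delta/(\eta r)\rfloor+1$ consecutive time intervals
of length $2\tau$, the particle travels at most $r$. Let $t$ be its right
endpoint. With the weights defining $\bar x(t)$, the average of $\ddot x$ is
$\tau^{-2}\int_0^\tau(\dot x(t-s)-\dot x(t-s-\tau))\,ds$, of norm at most
$r/\tau^2=\eta$. The average of $\nabla f(x)$ thus has norm at most $2\eta$. By
Taylor expansion at $\bar x(t)$, it differs from $\nabla f(\bar x(t))$ by at most
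$Mr^2/2=\eta/2$. This proves (i).

\paragraph{Step 2: A recursion for the remaining energy.}
In (ii), let $G(t)=E(t)-\min_{s\in[t,T]}f(x(s))$, which is nonincreasing. On
$[t,T]$ the speed is at most $\sqrt{2G(t)}$, and the length of the path is at most
$G(t)/\eta_0$. Let $k>0$ with $t+2k\le T$, and let $x^\circ=x(t^\circ)$ minimize
$f(x(\cdot))$ on $[t+2k,T]$. For $s\in[t,t+k]$,
\begin{align*}
  Q(s)&:=E(s)-f(x^\circ)-\eta(s)\norm{x(s)-x^\circ}\\
  &\ge\int_s^{t^\circ}(\eta(s')-\eta(s))\norm{\dot x(s')}\,ds'
   +\tfrac12\norm{\dot x(t^\circ)}^2\ \ge\ \frac{k}{2T}\,G(t+2k).
\end{align*}
By convexity,
$\frac{d}{ds}\ip{x-x^\circ}{\dot x}\le\frac32\norm{\dot x}^2-Q$. Integration over
$[t,t+k]$ gives
\[
  \frac{k^2}{2T}\,G(t+2k)\le\Bigl(2+\frac32\Bigr)\sqrt{2G(t)}\,\frac{G(t)}{\eta_0}.
\]
Hence $Y=\sqrt G/(\eta_0T)$ satisfies $Y(t+2k)^2\le10(T/k)^2Y(t)^3$.

\paragraph{Step 3: Iteration.}
For nonnegative numbers $Y_i$, induction shows that
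\begin{equation}\label{eq:DG}
  Y_{i+1}^2\le C_*4^iY_i^3\ \text{ for each $i$},\quad
  Y_0\le c\le\frac1{16C_*}
  \qquad\Longrightarrow\qquad Y_i\le4^{-i}c .
\end{equation}
Apply this to $Y_i=Y(t_i)$ with $t_0=0$, $t_{i+1}=t_i+2^{-i}T/4$ and $C_*=640$.
Since $t_i\uparrow T/2$, we get $G(T/2)=0$. The particle is therefore at rest on
$[T/2,T]$, where $\norm{\nabla f(x)}=\norm F\le2\eta_0$.
\end{proof}

\section{Discretization with smoothed dry friction}\label{sec:alg}
\subsection{Discretization}
Given a position $x_t$, a momentum $p_t$, a step size $h_t>0$ and a friction level
$\eta_t>0$, we compute
\begin{equation}\label{eq:step}
\begin{aligned}
  y_t&=x_t+h_tp_t, &
  \lambda_t&=S\bigl(\ip{\nabla f(x_t)-\nabla f(y_t)}{p_t}/\eta_t^2\bigr),\\
  z_t&=\lambda_tx_t+(1-\lambda_t)y_t, &
  g_t&=\lambda_t\nabla f(x_t)+(1-\lambda_t)\nabla f(y_t),\\
  w_t&=(\norm{p_t}^2+\eta_t^2)^{1/2}, &
  n_t&=(f(y_t)-f(x_t))/h_t-\ip{g_t}{p_t},\\
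  \rho_t&=2n_tS(n_t/\eta_t^2)/w_t^2, &
  \kappa_t&=\eta_t/w_t+\rho_t,\\
  x_{t+1}&=y_t-8h_t\nabla f(y_t),\qquad &
  p_{t+1}&=(1-\kappa_t)p_t-g_t .
\end{aligned}
\end{equation}
The force $\eta_tp_t/w_t$ is the smoothed dry friction. The number $n_t$ is the
error in the chain rule, and the extra damping $\rho_t$ removes the energy that
this error creates. The weight $\lambda_t$ favors the endpoint with the larger
slope along $p_t$, which keeps $(n_t)_+$ small even under strong negative
curvature. If $f$ is convex, then $\lambda_t=0$ and $n_t\le0$, so
\begin{equation}\label{eq:cvxstep}
  p_{t+1}=p_t-\nabla f(y_t)-\eta_tp_t/w_t .
\end{equation}

We abbreviate $P_t=\norm{p_t}$, $a_t=\norm{\nabla f(x_t)}$ and
$b_t=\norm{\nabla f(y_t)}$. The path $x_t\to y_t\to x_{t+1}$ has length
$\ell_t=h_t(P_t+8b_t)$. The step size is monitored through
\begin{align*}
  U_h(x,p)&=f(x)+\tfrac h2\norm p^2+2h\norm{\nabla f(x)}^2,\\
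  X_t&=\bigl(U_{h_t}(x_{t+1},p_{t+1})-U_{h_t}(x_t,p_t)\bigr)/h_t
       +\eta_tw_t+a_t^2+b_t^2 .
\end{align*}
Iteration $t$ is \emph{good} if $X_t\le6\eta_t^2$, and \emph{bad} otherwise.

The right averaging window is unknown, so we visit all dyadic windows. If $t$ is a
positive even integer, let $2K_t$ be the largest power of two dividing $t$.
Otherwise let $K_t=1$. Define
\begin{equation}\label{eq:avg}
  \bar x_t=\frac1{K_t^2}\sum_{i,j=0}^{K_t-1}z_{t-i-j}.
\end{equation}
Appendix~\ref{app:out} computes these averages with $O(\log t)$ stored vectors. We
call $x_t$ and $\bar x_t$ the \emph{candidates} of iteration $t$.

\subsection{Algorithm}
Algorithm~\ref{alg} combines \eqref{eq:step} with a rule for the friction level.
The step size follows either the \emph{smooth rule}, which is the default, or the
\emph{backtracking rule}. In the latter case, all symbols refer to the accepted
trial.

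\begin{algorithm}[ht]
\caption{Dry friction method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\RR^d$, $\bar h>0$, $\zeta>0$
\State $p_0=0$,\quad $h_0=\bar h$,\quad
  $m_0=(\norm{\nabla f(x_0)}^2+\zeta/\bar h)^{1/2}$,\quad $A_{-1}=0$
\For{$t=0,1,2,\dots$}
  \State $A_t=A_{t-1}+1/m_t$,\quad $\theta_t=m_tA_t$,\quad
    $\phi_t=20\log(m_0A_t)+2\log(m_0/m_t)$
  \State $\eta_t=\frac18m_t\exp(\sin\phi_t-1)$
  \State Compute \eqref{eq:step} and $X_t$
  \State \emph{Smooth rule:} $h_{t+1}=h_t\,2^{-S(X_t/\eta_t^2-5)}$
  \Statex \hspace{\algorithmicindent}\emph{Backtracking rule:} while
    $X_t>6\eta_t^2$, halve $h_t$ and recompute; then $h_{t+1}=h_t$
  \State Compute $\bar x_t$ by \eqref{eq:avg}, and
    $E_t=U_{h_t}(x_t,p_t)+h_tm_t^2$
  \State $\displaystyle\sigma_t(v)=S\Bigl(2-\frac{\norm{\nabla f(v)}^2}{m_t^2}\Bigr)\,
    S\Bigl(2-\frac{E_t-f(v)}{4h_tm_t^2\theta_t^{7/4}}\Bigr)$
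    for $v=x_t,\bar x_t$
  \State $m_{t+1}=m_t\,2^{-\sigma_t(x_t)-\sigma_t(\bar x_t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Behavior of the algorithm.}
The number $m_t$ is the current target for the gradient norm. It is lowered when a
candidate meets it. The second factor of $\sigma_t$ blocks this while the energy is
far above the value at the candidate, as when the particle passes quickly through a
minimizer. The quantity $\theta_t=\sum_{s\le t}m_t/m_s$ measures how long the
target has been near its present value. The friction oscillates within a constant
factor of $m_t$, with a period comparable to $\theta_t$. This produces the
intervals of rising friction required by Theorem~\ref{thm:cont}(ii). The second
term of $\phi_t$ keeps the friction rising on those intervals even if $m_t$
decreases slightly.

\begin{proposition}\label{prop:diff}
If $f\in C^{k+1}$ with $k\ge1$, then under the smooth rule $x_t$ and $\bar x_t$
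are $C^k$ functions of $x_0\in\RR^d$ for every $t$.
\end{proposition}
\begin{proof}
The numbers $m_t,A_t,\theta_t,\eta_t,w_t,h_t$ are positive, and $K_t$ depends only
on $t$. Each update is thus a $C^\infty$ function of earlier variables and of
values of $f$ and $\nabla f$ at points already computed. Induction on $t$ finishes
the proof.
\end{proof}

\paragraph{Properties used in the convergence analysis.}
The definitions give the following facts.
\begin{itemize}
\item[(P1)] $m_t/4\le m_{t+1}\le m_t$, \ $m_t/60\le\eta_t\le m_t/8$, \
$\theta_t\ge1$, and $h_{t+1}\le h_t\le\bar h$.
\item[(P2)] If a candidate $v$ has $\norm{\nabla f(v)}\le m_t$ and
$E_t-f(v)\le4h_tm_t^2\theta_t^{7/4}$, then $m_{t+1}\le m_t/2$.
\item[(P3)] If $m_{t+1}<m_t$, then some candidate $v$ has
$\norm{\nabla f(v)}\le2m_t$ and $E_t-f(v)\le8h_tm_t^2\theta_t^{7/4}$.
\end{itemize}

\section{Discrete-time convergence analysis}\label{sec:disc}
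In this section $C$ denotes a positive constant that may change from line to line.
It is absolute under the backtracking rule. Under the smooth rule it depends only
on an upper bound for $L\bar h$.

\begin{theorem}\label{thm:nc}
Assume {\rm(H)}, and let $\varepsilon>0$. Algorithm~\ref{alg} has an
$\varepsilon$-stationary candidate at some iteration $t\le N$, where
\[
  N=C\,R\,\bar L^{1/2}M^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}
    +C\Bigl(\frac{\bar LR}{\varepsilon^2}\Bigr)^{4/7}.
\]
For $\nu=1$ the first term is $CR\bar L^{1/2}M^{1/4}\varepsilon^{-7/4}$, and
\eqref{eq:rate} follows.
\end{theorem}

\begin{theorem}\label{thm:cvx}
Assume {\rm(C)}, and let $\varepsilon>0$. Algorithm~\ref{alg} has an
$\varepsilon$-stationary candidate at some iteration $t\le N$, where
\[
  N=C\sqrt{\bar L\bar h}\,\log\Bigl(2+\frac{m_0}\varepsilon\Bigr)
   +C\sqrt{\bar L\gamma}\cdot
   \begin{cases}
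     \varepsilon^{q/2-1}/(2-q), & q<2,\\
     \log(2+m_0/\varepsilon), & q=2.
   \end{cases}
\]
Moreover, $f(x_t)-f^\star\le C(\gamma\varepsilon^q+\bar h\varepsilon^2)$ for every
$t\ge N$.
\end{theorem}

\begin{remark}
Take $\bar h$ of order $1/L$, so that $C$ is absolute under either rule. For small
$\varepsilon$, the cases $q=0,1,2$ give
\[
  O\bigl(\sqrt{LR}/\varepsilon\bigr),\qquad
  O\bigl(\sqrt{LD/\varepsilon}\bigr),\qquad
  O\bigl(\sqrt{L/\mu}\,\log(m_0/\varepsilon)\bigr)
\]
iterations. For $q=1$ we also obtain $f(x_T)-f^\star=O(LD^2/T^2)$. No bound
deteriorates as $\zeta\to0$, so the three complexities in \eqref{eq:three} are
attained. Under the backtracking rule their leading terms are attained without
knowing $L$. It suffices to take
$\bar h=\norm{x-x'}/\norm{\nabla f(x)-\nabla f(x')}$ for two points with different
gradients. Then $\bar h\ge1/L$, and $\bar h\le1/\mu$ in the strongly convex case.
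\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:nc} and~\ref{thm:cvx}]
The first two steps are common to both theorems. Write $\Gamma_t=E_t-f^\star$ and
$d_t=E_t-E_{t+1}$.

\paragraph{Step 1: Energy dissipation.}
We first check that small step sizes pass the test.

\begin{lemma}\label{lem:test}
If $Lh_t\le1/32$, then $X_t\le5\eta_t^2$.
\end{lemma}
\begin{proof}
We omit the index $t$. Smoothness gives $|n|\le LhP^2/2$, and hence
$0\le\rho\le Lh$. Since $\norm g^2\le a^2+b^2$,
\[
  \frac{f(y)-f(x)}h+\frac{\norm{p_{t+1}}^2-P^2}2
  =n-\kappa P^2+\tfrac12\norm{\kappa p+g}^2
  \le n-\kappa P^2+\kappa^2P^2+a^2+b^2 .
\]
We have $\kappa^2P^2\le2\eta^2+\frac12\rho P^2$ and $\eta P^2/w\ge\eta w-\eta^2$.
Also,
\[
  n-\tfrac12\rho P^2=n\bigl(1-S(n/\eta^2)\bigr)+\tfrac12\rho\eta^2\le2\eta^2 .
\]
The first display is therefore at most $-\eta w+5\eta^2+a^2+b^2$. The gradient
step satisfies $f(x_{t+1})\le f(y)-7hb^2$ and
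$2\norm{\nabla f(x_{t+1})}^2\le2(5b/4)^2\le4b^2$. Adding these estimates gives
$X\le5\eta^2-b^2$.
\end{proof}

The next lemma is the discrete form of $\dot E=-\eta\norm{\dot x}$. The convex
analysis needs the coefficient of $d_t$ in \eqref{eq:sharp} to be exactly one.

\begin{lemma}\label{lem:diss}
Every good iteration satisfies
\begin{gather}
  d_t\ge\tfrac18h_t(\eta_tP_t+a_t^2+b_t^2+\eta_t^2),\qquad
  \eta_t\ell_t\le12d_t,\label{eq:diss}\\
  \eta_t\ell_t\le d_t+h_t(m_t^2-a_t^2).\label{eq:sharp}
\end{gather}
\end{lemma}
\begin{proof}
Let $Z=\eta_tP_t+a_t^2+b_t^2+m_t^2-m_{t+1}^2$. Since the iteration is good and
$h_{t+1}\le h_t$, we have $d_t/h_t\ge Z-6\eta_t^2$.

We claim that $Z\ge8\eta_t^2$. This follows from (P1) if $a_t>m_t$ or $P_t>m_t$.
Otherwise $E_t-f(x_t)\le\frac72h_tm_t^2$, so (P2) gives $m_{t+1}\le m_t/2$ and
$Z\ge\frac34m_t^2\ge8\eta_t^2$. Thus $d_t/h_t\ge Z/4\ge Z/8+\eta_t^2$. This proves
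the first inequality, and also $d_t\ge2h_t\eta_t^2$.

From $8\eta_tb_t\le b_t^2+16\eta_t^2$ we get
$\eta_t\ell_t\le d_t+h_t(22\eta_t^2-a_t^2)$. The other two inequalities follow.
\end{proof}

\begin{lemma}\label{lem:global}
We have $h_t\ge1/\bar L$ for all $t$, and the number $J$ of bad iterations is at
most $C$. Furthermore,
\[
  \Gamma_t\le C\Gamma_s\ \ (s\le t),\qquad \Gamma_t\le CR,\qquad
  \sum_{t\ \mathrm{good}}d_t\le CR,\qquad m_0^2\le C\bar LR .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}, the step size is reduced only when it exceeds $1/(32L)$,
and each reduction is by a factor of at most two. Hence $h_t\ge1/\bar L$, and there
are at most $\lceil\log_2(32L\bar h)\rceil_+$ halvings. This bounds $J$ under the
smooth rule. Under the backtracking rule it bounds the total number of rejected
trials, and $J=0$.

Consider a bad iteration under the smooth rule. Each of $h_tP_t^2$, $h_ta_t^2$ and
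$h_tm_t^2$ is at most $2\Gamma_t$. The bound $0\le\rho_t\le Lh_t$ holds for every
step size, so
\begin{gather*}
  b_t\le a_t+Lh_tP_t,\qquad P_{t+1}\le(1+Lh_t)P_t+a_t+b_t,\qquad
  a_{t+1}\le(1+8Lh_t)b_t,\\
  f(x_{t+1})\le f(x_t)+a_t\ell_t+L\ell_t^2/2 .
\end{gather*}
It follows that $\Gamma_{t+1}\le C\Gamma_t$. Good iterations decrease the energy.
Under both rules, therefore, $\Gamma_t\le C\Gamma_s$ and
$\sum_{t\text{ good}}d_t\le C\Gamma_0$. Since also $m_0^2\le\bar L\Gamma_0$, it
remains to prove $\Gamma_0\le CR$.

We have $\Gamma_0\le R+3h_0a_0^2$. Under the smooth rule, use
$a_0^2\le2L\Delta$. Under the backtracking rule, iteration $0$ is good, with
$y_0=x_0$ and $p_1=-\nabla f(x_0)$. Thus
\[
  f^\star+\tfrac12h_0a_0^2\le U_{h_0}(x_1,p_1)\le f(x_0)+6h_0\eta_0^2
  \le f(x_0)+\tfrac3{32}(h_0a_0^2+\zeta),
\]
which gives $h_0a_0^2\le3R$.
\end{proof}

\paragraph{Step 2: Reduction to stages.}
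Let $T_\varepsilon$ be the first $t$ with $m_t\le\varepsilon/8$. If
$T_\varepsilon=0$, then $x_0$ is $\varepsilon$-stationary. If
$0<T_\varepsilon<\infty$, then $m_{T_\varepsilon-1}\le\varepsilon/2$ by (P1), and
(P3) gives an $\varepsilon$-stationary candidate at iteration $T_\varepsilon-1$. We
shall prove $T_\varepsilon\le N$.

For $u\in\{m_0,m_0/2,m_0/4,\dots\}$, define the \emph{stage}
$I_u=\{t:u/2<m_t\le u\}$. It is an interval of integers. If it is nonempty, let
$t_u$ be its first element. Then
\begin{equation}\label{eq:stage}
  T_\varepsilon\le\sum_{u>\varepsilon/8}|I_u|,\qquad\qquad
  \theta_t\ge\tfrac12(t-t_u+1)\quad(t\in I_u).
\end{equation}

\paragraph{Step 3: Length of a stage under (H).}
The following lemma is proved in Section~\ref{sec:avg}.

\begin{lemma}[Counterpart of Theorem~\ref{thm:cont}(i)]\label{lem:avg}
Assume {\rm(H)}. Let $K=K_t$ and $\mathcal B_t=\{t-2K+2,\dots,t+1\}$. If
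$r>0$ and $\sum_{s\in\mathcal B_t}\ell_s\le r$, then
\[
  \norm{\nabla f(\bar x_t)}\le\frac{\bar Lr}{K^2}
  +\frac32\max_{s\in\mathcal B_t}\eta_s+\frac32Mr^{1+\nu}.
\]
\end{lemma}

Fix a stage, and put
\[
  \Lambda=\bar LR/u^2,\qquad r=\min\bigl\{(u/(8M))^{1/(1+\nu)},\,R/u\bigr\}.
\]
By Lemma~\ref{lem:global}, $\Lambda\ge1/C$. We claim that
\begin{equation}\label{eq:ncstage}
  |I_u|\le C\Lambda^{4/7}+CR\bar L^{1/2}u^{-3/2}r^{-1/2}.
\end{equation}

Suppose first that $8\bar Lr\le u$. By \eqref{eq:diss}, every good iteration of the
stage has $d_t\ge u^2/(C\bar L)$. Hence $|I_u|\le J+C\bar LR/u^2$, and
\eqref{eq:ncstage} follows from $\bar L\le(\bar Lu/r)^{1/2}$.

Now let $8\bar Lr>u$. Remove the first $\lceil C\Lambda^{4/7}\rceil$ iterations of
the stage, and call the rest $I'$. If this $C$ is large enough, then
\eqref{eq:stage} and Lemma~\ref{lem:global} give
\[
  E_t-f(\bar x_t)\le\Gamma_t\le u^2\theta_t^{7/4}/\bar L
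  \le4h_tm_t^2\theta_t^{7/4}\qquad(t\in I').
\]
Choose a power of two $K$ with $8\bar Lr/u\le K^2\le32\bar Lr/u$. The times
$t\equiv2K\pmod{4K}$ have $K_t=K$, and their blocks $\mathcal B_t$ are disjoint. If
such a block lay in $I'$ and had path length at most $r$, Lemma~\ref{lem:avg} would
give
\[
  \norm{\nabla f(\bar x_t)}\le\frac u8+\frac{3u}{16}+\frac{3u}{16}=\frac u2<m_t .
\]
Then $m_{t+1}\le u/2$ by (P2), which contradicts $t+1\in\mathcal B_t\subset I_u$.

So each of these blocks in $I'$ has path length greater than $r$. If it contains no
bad iteration, it dissipates energy at least $ur/C$, by \eqref{eq:diss}. The number
of these blocks is thus at most $J+CR/(ur)$. As $r\le R/u$, we get
\[
  |I'|\le4K\bigl(J+CR/(ur)+2\bigr)\le CKR/(ur).
\]
This proves \eqref{eq:ncstage}.

Substituting the value of $r$ and using $\Lambda^{1/2}\le C\Lambda^{4/7}$, we obtain
\[
  |I_u|\le CR\bar L^{1/2}M^{\frac1{2+2\nu}}u^{-\frac{4+3\nu}{2+2\nu}}
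  +C(\bar LR/u^2)^{4/7}.
\]
Summing the geometric series in \eqref{eq:stage} proves Theorem~\ref{thm:nc}.

\paragraph{Step 4: Length of a stage under (C).}
For convex $f$, the target can stay within a factor of two for a whole period of the
friction only if the energy gap is large. The proof of this fact is in
Section~\ref{sec:brake}.

\begin{lemma}[Counterpart of Theorem~\ref{thm:cont}(ii)]\label{lem:brake}
There is an absolute constant $c_0>0$ with the following property. Let $f$ be
convex and $\alpha<\beta$. Suppose that iterations $\alpha,\dots,\beta-1$ are good,
$A_\beta\ge\sqrt e\,A_\alpha$, and $m_\beta>m_\alpha/2$. Then
$\Gamma_\alpha\ge c_0^2h_\beta m_\alpha^2\theta_\alpha^2$.
\end{lemma}

Define $\Phi_t=\bar h+\gamma m_t^{q-2}$ and $\Theta_t=(\Phi_t/h_t)^{1/2}\ge1$. Both
are nondecreasing. We show by induction that
\begin{equation}\label{eq:age}
  \theta_t\le B\Theta_t\qquad\text{for all }t,
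\end{equation}
where $B\ge1$ is chosen below. Until that choice, the constants $C$ do not depend
on $B$. The case $t=0$ holds because $\theta_0=1$. Assume \eqref{eq:age} at all
times before $t$. We first deduce that
\begin{equation}\label{eq:cert}
  \Gamma_\alpha\le CB^{7/4}m_\alpha^2\Phi_\alpha\qquad(\alpha\le t).
\end{equation}
If $m_\alpha=m_0$, then (C) gives $\Delta\le\gamma m_0^q$, and
$\Gamma_\alpha\le C\Gamma_0\le C(\Delta+3\bar hm_0^2)\le Cm_0^2\Phi_0$. Otherwise,
let $s<\alpha$ be the last index with $m_{s+1}<m_s$, and let $v$ be the candidate
given by (P3). Use $\Gamma_s\le CR$ if $f(v)-f^\star\ge R$, and use the energy bound
in (P3) if not. In both cases,
\[
  \Gamma_s\le C\min\{f(v)-f^\star,R\}+8h_sm_s^2\theta_s^{7/4}
  \le C\gamma m_s^q+8B^{7/4}h_sm_s^2\Theta_s^2\le CB^{7/4}m_s^2\Phi_s .
\]
Since $m_s\le4m_\alpha$ and $\Gamma_\alpha\le C\Gamma_s$, this gives
\eqref{eq:cert}.

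By \eqref{eq:cert}, every pair $\alpha<\beta\le t$ that meets the hypotheses of
Lemma~\ref{lem:brake} satisfies
\begin{equation}\label{eq:thetastar}
  \theta_\alpha\le\theta^*:=C_1B^{7/8}\Theta_t,
\end{equation}
where $C_1\ge6$ is a constant of the same kind as $C$.

Divide time into consecutive \emph{rounds}, starting at $0$. A round that starts at
$\alpha$ ends at the first $\beta>\alpha$ with $m_\beta\le m_\alpha/2$ or
$A_\beta\ge\sqrt e\,A_\alpha$. For $\alpha<s\le\beta$,
\begin{equation}\label{eq:round}
  \theta_s=m_sA_{s-1}+1\le\sqrt e\,\frac{m_s}{m_\alpha}\,\theta_\alpha+1
  \le3\theta_\alpha .
\end{equation}
Consider a round that ends by time $t$, contains no bad iteration, and has
$\theta_\alpha>\theta^*$. By \eqref{eq:thetastar}, it must end with
$m_\beta\le m_\alpha/2$. Since $\theta_\alpha>6$, \eqref{eq:round} then gives
$\theta_\beta\le\frac{\sqrt e}2\theta_\alpha+1\le\theta_\alpha$.

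Now take the last round that starts by time $t$ with $\theta_\alpha\le\theta^*$; the
first round has this property. From there to time $t$, the only rounds over which
$\theta$ can grow are that round, at most $J$ rounds with a bad iteration, and the
unfinished round. Therefore $\theta_t\le3^{J+2}C_1B^{7/8}\Theta_t$. The choice
$B=(3^{J+2}C_1)^8$ closes the induction.

Combining \eqref{eq:stage} and \eqref{eq:age} gives
\[
  |I_u|\le C\sqrt{\bar L\bar h}+C\sqrt{\bar L\gamma}\,u^{q/2-1}.
\]
Summing over $u>\varepsilon/8$ yields $T_\varepsilon\le N$. For $t\ge N$ we have
$m_t\le\varepsilon$, so \eqref{eq:cert} gives
$f(x_t)-f^\star\le\Gamma_t\le C(\bar h\varepsilon^2+\gamma\varepsilon^q)$. This
proves Theorem~\ref{thm:cvx}.
\end{proof}

The dependence of $C$ on $L\bar h$ comes from bad iterations, which can add energy.
Reruns at times fixed in advance remove it and preserve differentiability. The
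construction and the proof are in Appendix~\ref{app:rerun}.

\begin{corollary}\label{cor:rerun}
There is a deterministic method with inputs $x_0,\bar h,\zeta$ whose candidates are
all $C^k$ functions of $x_0$ when $f\in C^{k+1}$. Under {\rm(H)} or {\rm(C)}, it has
an $\varepsilon$-stationary candidate within $O(N+\sqrt{\bar L\bar h})$ iterations.
Here $N$ is the bound of Theorem~\ref{thm:nc} or~\ref{thm:cvx}, and all constants
are absolute.
\end{corollary}

\section{Discussion}\label{sec:discussion}
\paragraph{One damping law for three classes.}
Equation \eqref{eq:ode} is a heavy-ball equation with the closed-loop coefficient
$\eta/\norm{\dot x}$. In Theorem~\ref{thm:cont}(i) the critical speed is
$r/\tau=\eta^{3/4}M^{-1/4}$. At that speed the coefficient is $(M\eta)^{1/4}$, which
is of order $t^{-1/7}$ when $\eta$ is of order $t^{-4/7}$. This is the schedule of
\cite{US26}. The speeds $\sqrt{D\eta}$ and $\eta/\sqrt\mu$ of the convex and
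strongly convex cases give coefficients of order $1/t$ and $\sqrt\mu$ in the same
way. This heuristic explains how one law can replace three schedules.

\paragraph{Last iterate and best candidate.}
Theorem~\ref{thm:cvx} gives rates for the differentiable last iterate. Under (H)
alone, such a guarantee is impossible for an elementary reason. Let $f(x)=\cos x$,
and consider any output that is continuous in $x_0$ and equals $x_0$ when $x_0$ is
stationary. It maps $0$ to $0$ and $\pi$ to $\pi$. It therefore equals $\pi/2$ for
some $x_0$, and $|f'(\pi/2)|=1$.

\paragraph{Limitations.}
The numerical constants are large, and we have not tested the method
experimentally. Under the smooth rule, our proof gives
$C=\exp(O(\log^2(2+L\bar h)))$. In the rate $O(LD^2/T^2)$, the number $D$ is the
radius of a sublevel set around the minimizers. It can exceed the initial distance
that appears in Nesterov's bound \cite{N18}.

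\section{Proof of Lemma~\ref{lem:avg}}\label{sec:avg}
Let $\bar g=K^{-2}\sum_{i,j=0}^{K-1}g_{t-i-j}$. This is a convex combination of
gradients at the points $x_s,y_s$ with $s\in\mathcal B_t$, and $\bar x_t$ is the
same combination of these points. The points lie on a path of length at most $r$,
so each is within $r$ of $\bar x_t$. Expand each gradient to first order at
$\bar x_t$. The linear terms cancel, and
\begin{equation}\label{eq:jensen}
  \norm{\nabla f(\bar x_t)-\bar g}\le Mr^{1+\nu}.
\end{equation}

Next we bound the friction force at $s\in\mathcal B_t$. Let
$\psi(\tau)=f(x_s+\tau h_sp_s)$. By (H),
\[
  \psi(1)-\psi(0)-\frac{\psi'(0)+\psi'(1)}2
  =\int_0^1\bigl(\tfrac12-\tau\bigr)\bigl(\psi''(\tau)-\psi''(0)\bigr)\,d\tau
  \le\frac M4(h_sP_s)^{2+\nu}.
\]
Put $\chi=\ip{\nabla f(x_s)-\nabla f(y_s)}{p_s}$. We have $\lambda_s=0$ if
$\chi\le0$ and $\lambda_s=1$ if $\chi\ge\eta_s^2$. Hence
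$(\frac12-\lambda_s)\chi\le\eta_s^2/2$ in all cases, and
\[
  n_s\le\tfrac14Mr^{1+\nu}P_s+(\tfrac12-\lambda_s)\chi
     \le\tfrac14Mr^{1+\nu}P_s+\tfrac12\eta_s^2 .
\]
Using $P_s\le w_s$ and $2\eta_sP_s\le w_s^2$, we obtain
\begin{equation}\label{eq:force}
  \kappa_sP_s\le\eta_s+\frac{2(n_s)_+P_s}{w_s^2}
  \le\tfrac32\eta_s+\tfrac12Mr^{1+\nu}.
\end{equation}

Finally, $g_s=(p_s-p_{s+1})-\kappa_sp_s$, and the differences telescope:
\[
  \Bigl\lVert\sum_{i,j=0}^{K-1}(p_{t-i-j}-p_{t-i-j+1})\Bigr\rVert
  =\Bigl\lVert\sum_{j=0}^{K-1}(p_{t-j-K+1}-p_{t-j+1})\Bigr\rVert
  \le\sum_{s\in\mathcal B_t}P_s\le\bar Lr .
\]
Together with \eqref{eq:jensen} and \eqref{eq:force}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:brake}}\label{sec:brake}
We follow the proof of Theorem~\ref{thm:cont}(ii). Only good iterations occur, and
all constants $C$ in this section are absolute. We may take $\beta$ to be the first
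index with $A_\beta\ge\sqrt e\,A_\alpha$, since this preserves the hypotheses and
strengthens the conclusion. Write $m=m_\alpha$, $\theta=\theta_\alpha$ and
$h=h_\beta$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
  \Gamma_\alpha<c_0^2hm^2\theta^2,
\end{equation}
where $c_0\le10^{-3}$ is fixed in Step~4. Since $\Gamma_\alpha\ge hm^2$, we have
$\theta>1/c_0\ge1000$. For $\alpha\le t\le\beta$ we have $m/2<m_t\le m$,
$\eta_t\ge m/120$, $h_t\ge h$ and $\theta_t\ge\theta/2$.

\paragraph{Step 1: An interval of rising friction.}
For $\alpha\le t<\beta$, let
\[
  \delta_t=\log\frac{A_{t+1}}{A_t}=\log\Bigl(1+\frac1{m_{t+1}A_t}\Bigr).
\]
As $\theta/2\le m_{t+1}A_t\le\sqrt e\,\theta$, we have
$1/(2\theta)\le\delta_t\le2/\theta$. The minimality of $\beta$ then gives
$\beta-\alpha\le\theta+1\le2\theta$. The phase increments are
\[
  \phi_{t+1}-\phi_t=20\delta_t+2\log(m_t/m_{t+1})>0,
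\]
so $\phi_\beta-\phi_\alpha\ge10>8\pi/3$. Thus $(\phi_\alpha,\phi_\beta)$ contains a
translate $\Omega$ of $[-\pi/3,\pi/3]$ by a multiple of $2\pi$.

Let $\alpha'$ be the first index with $\phi_{\alpha'}\ge\min\Omega$, and $\beta'$
the last with $\phi_{\beta'}\le\max\Omega$. Then $\alpha<\alpha'$, $\beta'<\beta$,
and
\[
  \frac{2\pi}3<\phi_{\beta'+1}-\phi_{\alpha'-1}
  \le\frac{40(\beta'-\alpha'+2)}\theta+2\log2 .
\]
Since $2\pi/3-2\log2>0.7$ and $\theta>1000$, we get $\beta'-\alpha'\ge\theta/100$.
On $\Omega$ the cosine is at least $1/2$. For $\alpha'\le t<\beta'$, therefore,
\[
  \log\frac{\eta_{t+1}}{\eta_t}\ge\frac{\phi_{t+1}-\phi_t}2-\log\frac{m_t}{m_{t+1}}
  =10\delta_t\ge\frac1\theta .
\]
So $\eta_t$ increases on $[\alpha',\beta']$, and for $i,j$ in this interval,
\begin{equation}\label{eq:rise}
  1-\frac{\eta_i}{\eta_j}\ge\frac k{2\theta}
  \qquad\text{whenever } j-i\ge k \text{ and } 0\le k\le\theta .
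\end{equation}

\paragraph{Step 2: Estimates in terms of the remaining energy.}
For $\alpha'\le t\le\beta'$, define
\[
  G(t)=E_t-\min_{t\le j\le\beta'}f(x_j),\qquad V(t)=\sqrt{G(t)/h}.
\]
Fix $t$, and write $G=G(t)$ and $V=V(t)$. The energy is nonincreasing, so
$E_j-f(x_j)\le G$ for $t\le j\le\beta'$. With \eqref{eq:diss}, this gives
\begin{equation}\label{eq:apriori}
  P_j\le2V,\qquad m\le2V,\qquad \sum_{j=t}^{\beta'-1}d_j\le G,\qquad
  \sum_{j=t}^{\beta'-1}\ell_j\le\frac{CG}m .
\end{equation}

Let $\xi_j=(\eta_j\ell_j-d_j)_+$ and $\Xi=\sum_{j=t}^{\beta'-1}\xi_j$. These errors
are absent in continuous time. We claim that
\begin{equation}\label{eq:deficit}
  \theta\,\Xi\le4GV/m .
\end{equation}
Suppose that $\xi_j>0$. Then $a_j<m_j$ and $\xi_j\le h_jm_j^2$, by
\eqref{eq:sharp}. Since $m_{j+1}>m_j/2$, property (P2) forces
\[
  G\ge E_j-f(x_j)>4h_jm_j^2\theta_j^{7/4}\ge h_jm_j^2\theta^{7/4}.
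\]
Hence $\xi_j\le G\theta^{-7/4}$ and $V\ge\frac12m\theta^{7/8}$. There are at most
$2\theta$ terms in $\Xi$. So either $\Xi=0$, or
$\theta\,\Xi\le2G\theta^{1/4}\le4GV/m$. This proves \eqref{eq:deficit}.

\paragraph{Step 3: A recursion for the remaining energy.}
Let $k\ge1$ be an integer with $t+2k\le\beta'$; then $k\le\theta$. Let $j^\circ$
minimize $f(x_j)$ over $t+2k\le j\le\beta'$, and put $x^\circ=x_{j^\circ}$. For
$t\le i<t+k$, define
\[
  Q_i=E_i-f(x^\circ)-\eta_i\norm{x_i-x^\circ}.
\]
For $i\le j<j^\circ$ we have $\eta_i\ell_j\le(\eta_i/\eta_j)d_j+\xi_j$. We bound
$\norm{x_i-x^\circ}$ by the path length, discard the terms with $j<t+2k$, and use
\eqref{eq:rise}:
\begin{equation}\label{eq:Qlow}
  Q_i\ge\sum_{j=i}^{j^\circ-1}\Bigl(1-\frac{\eta_i}{\eta_j}\Bigr)d_j
      +E_{j^\circ}-f(x^\circ)-\Xi
     \ge\frac k{2\theta}\,G(t+2k)-\Xi .
\end{equation}

For an upper bound, let $\Psi_i=\ip{x_i-x^\circ}{p_i}$. By \eqref{eq:cvxstep},
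\begin{align*}
  \Psi_{i+1}-\Psi_i
  &=\ip{x_{i+1}-x_i}{p_{i+1}}+\ip{x_i-x^\circ}{p_{i+1}-p_i}\\
  &\le\ell_iP_{i+1}+\ip{\nabla f(y_i)}{x^\circ-x_i}+\eta_i\norm{x_i-x^\circ}.
\end{align*}
Convexity at $y_i$ and then at $x_i$ gives
\[
  \ip{\nabla f(y_i)}{x^\circ-x_i}\le f(x^\circ)-f(y_i)+h_ib_iP_i
  \le f(x^\circ)-f(x_i)+h_i(a_i+b_i)P_i .
\]
Consequently,
\[
  Q_i\le\Psi_i-\Psi_{i+1}+\ell_iP_{i+1}+h_i(a_i+b_i)P_i
      +h_i\bigl(\tfrac12P_i^2+2a_i^2+m_i^2\bigr).
\]
By \eqref{eq:diss}, we have $h_i(a_i^2+b_i^2+m_i^2)\le Cd_i$ and
$h_iP_i\le\ell_i\le Cd_i/m$. With \eqref{eq:apriori}, it follows that
\begin{equation}\label{eq:Qup}
  Q_i\le\Psi_i-\Psi_{i+1}+C(V/m)\,d_i .
\end{equation}

Also $|\Psi_t|+|\Psi_{t+k}|\le CGV/m$, by \eqref{eq:apriori}. Sum \eqref{eq:Qlow}
and \eqref{eq:Qup} over $t\le i<t+k$, and use \eqref{eq:deficit}. This yields
\[
  \frac{k^2}{2\theta}\,G(t+2k)\le k\,\Xi+\frac{CGV}m\le\frac{CGV}m .
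\]
In terms of $Y(t)=V(t)/(m\theta)$, it reads
\begin{equation}\label{eq:rec}
  Y(t+2k)^2\le C(\theta/k)^2\,Y(t)^3 .
\end{equation}

\paragraph{Step 4: Iteration.}
Let $I$ be the least integer with $2^{-I}\theta/400<1$. Put $t_0=\alpha'$, and for
$0\le i<I$ put
\[
  k_i=\lfloor2^{-i}\theta/400\rfloor\ge2^{-i}\theta/800,\qquad t_{i+1}=t_i+2k_i .
\]
Then $t_I\le\alpha'+\theta/100\le\beta'$. By \eqref{eq:rec}, the numbers
$Y_i=Y(t_i)$ satisfy $Y_{i+1}^2\le C_*4^iY_i^3$, where $C_*$ is absolute and does
not depend on $c_0$. Fix $c_0=\min\{10^{-3},1/(16C_*)\}$. Since
$G(\alpha')\le\Gamma_\alpha$, assumption \eqref{eq:contra} gives $Y_0<c_0$. By
\eqref{eq:DG} and $1/\theta<c_0$,
\[
  Y_I\le4^{-I}c_0<\Bigl(\frac{400}\theta\Bigr)^2c_0
  <\frac{(400c_0)^2}\theta<\frac1{2\theta}.
\]
But the bound $m\le2V$ in \eqref{eq:apriori} says that $Y_I\ge1/(2\theta)$. This
contradiction proves the lemma. \qed

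\appendix
\section{Computing the averages}\label{app:out}
Let $\Sigma_t=\sum_{s=0}^t(t-s+1)z_s$, with $\Sigma_t=0$ for $t<0$. It obeys
$\Sigma_t=2\Sigma_{t-1}-\Sigma_{t-2}+z_t$. Comparing coefficients shows that
\[
  \bar x_t=(\Sigma_t-2\Sigma_{t-K_t}+\Sigma_{t-2K_t})/K_t^2 .
\]
Since $K_t$ divides $t$, it suffices to store $\Sigma$ at the two most recent
multiples of each power of two. This takes $O(\log t)$ vectors.

\section{Proof of Corollary~\ref{cor:rerun}}\label{app:rerun}
We use the standard doubling trick, with every run starting from $x_0$ (see, e.g.,
\cite{MT26}), and update the step size smoothly between runs. Let $H_0=\bar h$. Run
$j=0,1,\dots$ performs $2^j$ iterations of Algorithm~\ref{alg} with the constant
step size $H_j$ and the original value of $m_0$. From the quantities of that run,
set
\[
  H_{j+1}=4^{-s_j}H_j,\qquad
  s_j=1-\prod_{t<2^j}\bigl(1-S(X_t/\eta_t^2-5)\bigr).
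\]
Differentiability follows as in Proposition~\ref{prop:diff}. By
Lemma~\ref{lem:test}, $H_j\ge1/(2\bar L)$ for all $j$. If run $j$ contains a bad
iteration, then $H_{j+1}=H_j/4$.

For $H\le\bar h$, let $N(H)$ be the bound of the relevant theorem for the
backtracking rule, with $\bar L$ replaced by $1/H$. Put
$W(H)=N(H)+\sqrt{\bar h/H}$. This function is nonincreasing, $W\ge N+1$, and
$W(H/4)\ge2W(H)$.

Call a run successful if it has an $\varepsilon$-stationary candidate. A run with
step size $H$ and no bad iteration is an initial segment of a backtracking run with
$h_0=H$. In Section~\ref{sec:disc}, for that rule, $\bar L$ enters the count of
iterations in an initial segment only as an upper bound for $1/h_t$ on the segment.
So at most $N(H)$ iterations of such a run have $m_t>\varepsilon/8$. By Step~2 of
that proof, the run is successful if its length is at least $W(H)$.

We claim that $2^j\le2W(H_j)$ whenever runs $0,\dots,j-1$ are unsuccessful. This
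holds for $j=0$. Suppose that it holds for $j$ and that run $j$ is unsuccessful. If
$2^j<W(H_j)$, then $2^{j+1}\le2W(H_{j+1})$ by monotonicity. Otherwise run $j$
contains a bad iteration, and $2^{j+1}\le4W(H_j)\le2W(H_{j+1})$. This proves the
claim.

Since $H_j\ge1/(2\bar L)$, some run is successful. The total number of iterations
up to the end of the first such run is at most
$4W(1/(2\bar L))=O(N+\sqrt{\bar L\bar h})$. \qed

\end{document}
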